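\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}
\newtheorem{que}[thm]{Question}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lcm}{lcm}
\newcommand{\G}{\mathscr{G}}
\newcommand{\ep}{\epsilon}

\title{The optimal constant in discrete unitary invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Marcus and Geneson proved identities for sums of determinants over the $2^n n!$ signed permutation matrices of order $n$. We give these matrices integer weights and determine, up to a factor polynomial in $n$, the least positive total weight $c_n$ for which the identities survive. In particular $c_n=(e\sqrt2)^{n+o(n)}$. For large $n$ and $2^{27n}\le N\le 2^nn!-2^{27n}$, we also show that the sums can be restricted to some $N$ of the matrices if and only if $c_n$ divides $N$.
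\end{abstract}

Marcus \cite{marc} showed that several determinantal functions decouple when they are summed over signed permutation matrices, and Geneson \cite{gen} extended this to cyclic products with any number of factors. Their identities use no division, so they hold over every commutative ring. In exchange, each sum has $2^nn!$ terms and contributes a constant $2^nk!(n-k)!$. We ask how far these numbers can be lowered.

Let $\G_n$ be the group of $n\times n$ signed permutation matrices. As in \cite{marc}, $[A]_{S,T}$ is a minor of $A$ and $[A]^{(k)}$ is the sum of the principal minors of order $k$. The \emph{total} of a function $w:\G_n\to\mathbb Z$ is $N=\sum_g w(g)$. Borrowing a term from \cite{mss}, we call $w$ \emph{minor-orthogonal} if
\begin{equation}\label{mo}
\sum_{g\in\G_n}w(g)[g]_{S,T}[g^{-1}]_{U,V}=\frac{N}{\binom nk}\,\delta_{\{S=V\}}\delta_{\{T=U\}}
\end{equation}
for all $0\le k,\ell\le n$, $S,T\in\binom{[n]}k$ and $U,V\in\binom{[n]}\ell$. A subset of $\G_n$ is minor-orthogonal if its indicator function is.

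Lemmas 3.1 and 3.2 of \cite{marc} show that $\G_n$ is minor-orthogonal, and the decoupling identities of \cite{marc,gen} need nothing else. For example, let $w_j$ be minor-orthogonal on $\G_{n_j}$ with total $N_j$, where $j$ runs modulo $d$, and let $|X_j|=|Y_j|=k\le\min_j n_j$. For matrices of compatible sizes over any commutative ring, the Cauchy--Binet formula and (\ref{mo}) give
\begin{multline*}
\sum_{g_0,\dots,g_{d-1}}\ \prod_j w_j(g_j)[B_jg_jA_jg_{j+1}^{-1}C_j]_{X_j,Y_j}\\
=[A_0\cdots A_{d-1}]^{(k)}\prod_j\frac{N_j}{\binom{n_j}k}[B_jC_{j-1}]_{X_j,Y_{j-1}}.
\end{multline*}
Taking $w_j=1$ recovers the formula in \cite[Lemma 4]{gen}. The totals of the minor-orthogonal functions on $\G_n$ form an ideal of $\mathbb Z$, so they are the multiples of a positive integer $c_n$.

\begin{prob}
Find $c_n$, and decide for which $N$ there is a minor-orthogonal subset of $\G_n$ of size $N$.
\end{prob}

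Let $L_n=\lcm\{\binom nk:0\le k\le n\}$. We prove that $c_n$ has the same odd part as $L_n$, and that the exponent of $2$ in $c_n$ is $n/2+O(\log n)$. So the factor $2^n$ in the identities can be cut to about its square root, but no further. For large $n$, we also show that divisibility by $c_n$ is the only restriction on $N$ in the range $2^{27n}\le N\le2^nn!-2^{27n}$.

The earlier exact sums that we know of run over groups and have at least $n!$ terms. They include $\G_n$ itself \cite{mss} and the standard representation of $S_{n+1}$ \cite{mss4,hps}. For even $n$, condition (\ref{mo}) defines a matchgate $2$-design, and $\G_n$ is even a $3$-design \cite{wan}. Carath\'eodory's theorem gives sums with exponentially many terms, as in \cite{al}, but with real weights that need not be meaningful over a ring. Divisibility by binomial coefficients is the usual counting condition for set-transitive families of permutations \cite{ms}. In the language of Kuperberg, Lovett and Peled \cite{klp}, $c_n$ is the divisibility constant of (\ref{mo}). Their existence theorem, which we use, takes this constant as an input.

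Section \ref{low} contains the lower bounds. In Section \ref{up} we construct weights that match the lower bound on $c_n$ up to a polynomial factor, and in Section \ref{sets} we pass from weights to sets.

\section{Lower bounds}\label{low}

The divisibility conditions already follow from the simplest identity in \cite{gen}, the case $d=1$, $x=0$ of Corollary 6 there.

\begin{lem}\label{div}
Suppose that $w:\G_n\to\mathbb Z$ has total $N$ and that
\[
\sum_g w(g)\det[gAg^{-1}+D]=\frac N{2^nn!}\sum_g\det[gAg^{-1}+D]
\]
for all $A,D\in\mathbb Z^{n\times n}$. Then $L_n$ and $2^{\lfloor n/2\rfloor}$ both divide $N$. In particular, they both divide $c_n$.
\end{lem}

\begin{proof}
By the Laplace and Cauchy--Binet formulas,
\[
\det[gAg^{-1}+D]=\sum_{|S|=|T|=|U|=|V|}\pm[g]_{S,T}[g^{-1}]_{U,V}[A]_{T,U}[D]_{\overline S,\overline V},
\]
with signs independent of $g$. The polynomials $[A]_{T,U}[D]_{\overline S,\overline V}$ are linearly independent, so the hypothesis is equivalent to (\ref{mo}) for $k=\ell$. The left side of (\ref{mo}) is an integer, so $L_n$ divides $N$.

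Since $[g^{-1}]_{U,V}=[g]_{V,U}$, Laplace expansion writes each minor of $g$ of order $2j>0$ as a signed sum of products $[g]_{S,T}[g^{-1}]_{U,V}$ with $|S|=|V|=j$ and $S\cap V=\emptyset$. Thus $\sum_g w(g)g$ annihilates the exterior power $\Lambda^{2j}\mathbb Z^n$ for every $j>0$.

Let $m=\lfloor n/2\rfloor$ and $\omega=\sum_{i<j}e_i\wedge e_j$. Every coefficient of $g\omega$ is $\pm1$, so $\xi_g=(\omega+g\omega)/2$ has integer coefficients. The same holds for $\xi_g^m/m!$, whose coefficients are Pfaffians. Now
\[
2^m\sum_g w(g)\frac{\xi_g^m}{m!}=\sum_{j=0}^m\frac{\omega^{m-j}}{(m-j)!}\wedge\sum_g w(g)\,g\frac{\omega^j}{j!}=N\frac{\omega^m}{m!}.
\]
The coefficient of $e_1\wedge\dots\wedge e_{2m}$ in $\omega^m/m!$ is the Pfaffian with all entries above the diagonal equal to $1$, which is $1$. So $2^m$ divides $N$.
\end{proof}

The number of terms is bounded below by the standard rank argument of design theory.

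\begin{lem}\label{rank}
A minor-orthogonal function with nonzero total is nonzero on at least $\binom{2n}n$ matrices.
\end{lem}

\begin{proof}
Regard (\ref{mo}) as an equation between matrices with rows indexed by $(S,T)$ and columns by $(V,U)$. The right side is diagonal and nonsingular of order $\sum_k\binom nk^2=\binom{2n}n$. Each term on the left has rank at most one.
\end{proof}

\section{Matching the lower bound on $c_n$}\label{up}

We work in the group algebra $\mathbb F[\G_m]$, where $\mathbb F=\mathbb Q(\sqrt2)$. Identify $\pi\in S_m$ with the matrix that sends $e_i$ to $e_{\pi(i)}$, and let $Q_i$ be the sign matrix whose only $-1$ is in position $i$. The elements
\[
\theta_Z=\prod_{i\in Z}\frac{1-Q_i}2\prod_{i\notin Z}\frac{1+Q_i}2\qquad(Z\subseteq[m])
\]
are orthogonal idempotents with sum $1$, and $\pi\theta_Z=\theta_{\pi Z}\pi$. The average of $\G_n$ is $\gamma_n=\frac1{n!}\sum_\pi\pi\theta_\emptyset$. Let $\sgn_Z(\pi)$ be $-1$ to the number of inversions of $\pi$ inside $Z$.

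Let $W=W_+\oplus W_-$, where $W_+$ and $W_-$ are copies of $\mathbb F^2$ with their standard bases. A basis tensor of $W^{\otimes m}$ has \emph{type} $Z$ if $Z$ is the set of positions of its factors from $W_-$. On such a tensor, let $Q_i$ act by $-1$ if $i\in Z$ and by $1$ otherwise, and let $\pi$ permute the factors and multiply by $\sgn_Z(\pi)$. Then $\theta_Z$ is the projection onto the tensors of type $Z$.

\begin{lem}\label{model}
These rules define a representation of $\G_m$. Its matrix entries, apart from some that vanish identically, are up to fixed signs the functions $[g]_{S,T}[g^{-1}]_{U,V}$.
\end{lem}

\begin{proof}
The exterior algebra $\Lambda$ of $\mathbb F^m$ has a basis $e_S$ with $\pi e_S=\sgn_S(\pi)e_{\pi S}$. The entries of $g$ on $\Lambda\otimes\Lambda$ are the products $[g]_{S,T}[g]_{V,U}$ and zeros.

Given $S$ and $V$, put $X_1=S\setminus V$, $X_2=V\setminus S$ and $X_3=S\cap V$. Let $\beta(S,V)$ count the pairs $(x,y)\in X_i\times X_j$ with $i<j$ and $x>y$. The number of inversions of $\pi$ between different $X_i$ has the parity of $\beta(S,V)+\beta(\pi S,\pi V)$, so
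\[
\sgn_S(\pi)\sgn_V(\pi)=(-1)^{\beta(S,V)+\beta(\pi S,\pi V)}\sgn_{S\triangle V}(\pi).
\]
Identify $(-1)^{\beta(S,V)}e_S\otimes e_V$ with the basis tensor whose $i$th factor records which of $S$ and $V$ contain $i$, where ``neither'' and ``both'' span $W_+$. The action on $\Lambda\otimes\Lambda$ then becomes the stated one.
\end{proof}

Write $x\equiv y$ if $x$ and $y$ act equally on $W^{\otimes m}$, and say that $x$ is \emph{represented in} a set $M$ if $x\equiv y$ for some $y\in M$. By Lemma \ref{model}, $w$ is minor-orthogonal with total $N$ if and only if $\sum_gw(g)g\equiv N\gamma_n$. For $x\in\mathbb F[\G_a]$ and $y\in\mathbb F[\G_b]$, the block diagonal embedding gives an element $x\otimes y\in\mathbb F[\G_{a+b}]$. It acts as the tensor product of the two operators, and a permutation conjugates it to $y\otimes x$.

Our main task is to represent $2^{n/2+O(\log n)}\theta_\emptyset$ in $\mathbb Z[\G_n]$, although the coefficients of $\theta_\emptyset$ itself have denominator $2^n$. Let $\mathcal O$ be the ring of numbers $(a+b\sqrt2)/c$ with $a,b,c\in\mathbb Z$ and $c$ odd. Put
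\[
\ep_i=\frac{1+Q_i}{\sqrt2},\qquad \ep_S=\prod_{i\in S}\ep_i,
\]
and write $\ep$ for $\ep_1\in\mathbb F[\G_1]$. Thus $\ep^{\otimes m}=2^{m/2}\theta_\emptyset$, and this element commutes with permutations. The scaling by $\sqrt2$ is the one used to reduce super vector spaces to characteristic $2$ in \cite{ven,be}.

The elements $\pi\ep_S=\ep_{\pi S}\pi$ form a basis of $\mathbb F[\G_m]$. Let $E_m(j)$ be the $\mathcal O$-span of those with $|S|\le j$. Since $\ep_i^2=\sqrt2\ep_i$, the set $E_m=E_m(m)$ is a ring. It contains
\[
\widetilde\pi=\sum_Z\sgn_Z(\pi)\,\pi\theta_Z=\pi\prod_{i<j,\ \pi(i)>\pi(j)}\bigl(1-(\sqrt2-\ep_i)(\sqrt2-\ep_j)\bigr),
\]
which permutes the factors of $W^{\otimes m}$ with no signs. Extend $\pi\mapsto\widetilde\pi$ linearly to $\mathbb Z[S_m]$.

Let $\alpha_r=\sum_{\pi\in S_r}\sgn(\pi)\pi$ and $\eta=\alpha_2\ep^{\otimes2}$. Define $J_m(t)$ to be the $\mathcal O$-span of the elements
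\begin{equation}\label{J}
\sigma(1^{\otimes a}\otimes\eta^{\otimes b}\otimes\ep^{\otimes c})\tau\qquad(\sigma,\tau\in S_m,\ \ a+2b+c=m,\ \ a+b\ge t).
\end{equation}
Then $J_m(0)=E_m$ and $J_m(t)\otimes J_{m'}(t')\subseteq J_{m+m'}(t+t')$.

We will lower the degree of $\ep^{\otimes m}$ in the $\ep_i$ by a constant fraction, at the cost of a power of $2$ that does not depend on $m$. This takes two applications of the next lemma.

\begin{lem}\label{trace}
Let $H$ be an $r$-dimensional vector space over $\mathbb F$, and let permutations act on its tensor powers with no signs. Let $\phi\in\mathbb Z[S_k]$ and $t\ge1$. As an operator on $H^{\otimes rkt}$, the element $\tr(\phi^t|H^{\otimes k})\,\alpha_r^{\otimes kt}$ is a sum of terms $\sigma(\phi^{\otimes t}\otimes1)\tau\alpha_r^{\otimes kt}$ with $\sigma,\tau\in S_{rkt}$.
\end{lem}

\begin{proof}
The image of $\alpha_r$ on $H^{\otimes r}$ is the line $\Lambda^rH$. So if $X_i$ denotes an operator $X$ on $H$ acting in position $i$, then $(X_1+\dots+X_r)\alpha_r=\tr(X)\alpha_r$.

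Split the $rkt$ positions into consecutive blocks of size $r$. For an operator $\Phi$ on $H^{\otimes kt}$ and a choice $I$ of one position from each block, let $\Phi_I$ be $\Phi$ acting in those positions. Then
\[
\sum_I\Phi_I\alpha_r^{\otimes kt}=\tr(\Phi)\alpha_r^{\otimes kt},
\]
since this is linear in $\Phi$ and holds for tensor products of operators on $H$. Take $\Phi=\phi^{\otimes t}\zeta$, where $\zeta$ cyclically shifts the $t$ copies of $H^{\otimes k}$. Its trace is $\tr(\phi^t)$.
\end{proof}

\begin{lem}\label{first}
For every $t\ge1$, the element $2^{10}\ep^{\otimes28t}$ is represented in $J_{28t}(t)$.
\end{lem}

\begin{proof}
Let $\lambda$ be the linear functional on $\mathbb F[\G_m]$ with $\lambda(\pi\ep_S)=\delta_{\{S=[m]\}}$. If $x\in E_m$ and $\lambda(x)=0$, then $x\in J_m(1)$. Indeed, the terms of $x$ with $S\ne[m]$ lie in $J_m(1)$. The others add up to $z\ep^{\otimes m}$, where the coefficients of $z\in\mathcal O[S_m]$ have sum zero, and such a $z$ is an $\mathcal O$-combination of elements $\sigma(1-(1\,2))\tau$.

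We have $\lambda(\pi\theta_Z)=(-1)^{|Z|}2^{-m/2}$ and $\ep_S=2^{|S|/2}\sum_{Z\cap S=\emptyset}\theta_Z$. So for $z=\sum z_\pi\pi\in\mathbb Z[S_m]$,
\begin{equation}\label{lam}
\lambda(\ep_S\widetilde z\ep_T)=2^{(|S|+|T|-m)/2}\sum_{Y\cap S=\emptyset,\ Z\cap T=\emptyset}(-1)^{|Z|}z_{Y,Z},
\end{equation}
where $z_{Y,Z}=\sum_{\pi Z=Y}z_\pi\sgn_Z(\pi)$ is an entry of $z$ acting on $\Lambda$.

First take $z=\alpha_4$ and $S=T=\{1\}$. If $|Z|\le2$, then composing $\pi$ with a transposition of two points outside $Z$ shows that $z_{Y,Z}=0$. The only remaining term of (\ref{lam}) has $Y=Z=\{2,3,4\}$ and $z_{Y,Z}=6$. Therefore $u=\ep_1\widetilde{\alpha_4}\ep_1$ has $\lambda(u)=-3$, and $v=u+3\ep^{\otimes4}$ lies in $J_4(1)$.

Next take $z=\phi=\sum_{\pi\in S_6}\chi(\pi)\pi$, where $\chi$ is the irreducible character of shape $(3,2,1)$. It has degree $16$, so $\phi/45$ is its central idempotent. The exterior powers of the permutation representation contain only hook shapes, so $\phi$ annihilates $\Lambda$. By (\ref{lam}), $\ep_S\widetilde\phi\ep_T\in J_6(1)$ for all $S$ and $T$. Since $E_m$ is spanned by the elements $\sigma\ep_S$ and also by the elements $\ep_T\tau$, it follows that
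\begin{equation}\label{ideal}
E_m(\widetilde\phi^{\,\otimes t}\otimes1)E_m\subseteq J_m(t)\qquad(m\ge6t).
\end{equation}

The irreducible representation of $GL_4$ of shape $(3,2,1)$ has dimension $64$. By Schur--Weyl duality, the trace of $\phi^t$ acting on $W^{\otimes6}$ with no signs is $45^t\cdot16\cdot64=2^{10}45^t$. Lemma \ref{trace} with $H=W$ gives
\[
2^{10}45^t\,\widetilde{\alpha_4}^{\otimes6t}\equiv\sum\widetilde\sigma(\widetilde\phi^{\,\otimes t}\otimes1)\widetilde\tau\,\widetilde{\alpha_4}^{\otimes6t}.
\]
Multiply on the left and right by $(\ep\otimes1^{\otimes3})^{\otimes6t}$. By (\ref{ideal}), $2^{10}u^{\otimes6t}$ is represented in $J_{24t}(t)$.

Finally, expand $3^{7t}\ep^{\otimes28t}=(v-u)^{\otimes7t}$. Each term has at least $t$ factors $v$ or at least $6t$ factors $u$. In either case $2^{10}$ times the term is represented in $J_{28t}(t)$, and $3$ is a unit of $\mathcal O$.
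\end{proof}

\begin{lem}\label{second}
For every $t\ge1$, the element $4\eta^{\otimes5t}$ is represented in $E_{10t}(8t)$.
\end{lem}

\begin{proof}
Let $\Sigma$ be the sum of the elements of $S_4$, and let $\Sigma'$ be the sum of the even ones. A basis tensor of $W^{\otimes4}$ of type $Z$ with $|Z|\ge3$ has two equal factors from $W_-$. Their transposition negates the tensor, so $\Sigma$ annihilates it. The element $\nu=\sum_{i=1}^4(1+Q_i)/2$ acts on type $Z$ by $4-|Z|$, and $2\Sigma'-\Sigma=\alpha_4$ annihilates $W_+^{\otimes4}$. Hence
\[
\Sigma'\ep^{\otimes4}\equiv2\Sigma\theta_\emptyset\equiv\Sigma(\nu-2)(\nu-3)=\Sigma\Bigl(\sum_{i<j}\ep_i\ep_j-2\sqrt2\sum_i\ep_i+6\Bigr)\in E_4(2).
\]
So if $\psi=\Sigma'\cdot(4\,5)\in\mathbb Z[S_5]$, then $\psi\ep^{\otimes5}$ is represented in $E_5(3)$.

On $W_+^{\otimes5}$ we have $\Sigma'=12\Pi$, where $\Pi$ projects onto $\mathrm{Sym}^4W_+\otimes W_+$. This space is the sum of the $GL_2$-modules of shapes $(5)$ and $(4,1)$, which have dimensions $6$ and $4$. The Jucys--Murphy element $\sum_{i\le4}(i\,5)$ acts on them by $4$ and $-1$, and $\Pi(4\,5)\Pi=\frac14\sum_{i\le4}(i\,5)\Pi$. Therefore
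\[
\tr(\psi^t|W_+^{\otimes5})=6\cdot12^t+4(-3)^t,
\]
which is $4$ times an odd integer.

The element $\ep^{\otimes10t}$ acts as a multiple of the projection onto $W_+^{\otimes10t}$, where permutations act with no signs. So Lemma \ref{trace} with $H=W_+$ gives
\[
\bigl(6\cdot12^t+4(-3)^t\bigr)\eta^{\otimes5t}\equiv\sum\sigma\bigl((\psi\ep^{\otimes5})^{\otimes t}\otimes\ep^{\otimes5t}\bigr)\tau\alpha_2^{\otimes5t}.
\]
Each term on the right is represented in $E_{10t}(3t+5t)$.
\end{proof}

\begin{lem}\label{signs}
Let $a=\lceil n/2\rceil+12\lceil196\ln n\rceil+98$. Then $2^a\theta_\emptyset$ is represented in $\mathbb Z[\G_n]$.
\end{lem}

\begin{proof}
By Lemma \ref{first}, $2^{10}\ep^{\otimes196t}$ is represented in $J_{196t}(7t)$. Each generator (\ref{J}) of this module has at least $2t$ factors $1$ or at least $5t$ factors $\eta$. In the first case it lies in $E_{196t}(194t)$. In the second case $4$ times it is represented there, by Lemma \ref{second}. So $2^{12}\ep^{\otimes196t}$ is represented in $E_{196t}(194t)$.

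If $S\subseteq[n]$ and $|S|\ge196$, apply this inside $S$ with $t=\lfloor|S|/196\rfloor$. Since $2t\ge|S|/196$, the element $2^{12}\pi\ep_S$ is represented in $E_n(\frac{195}{196}|S|)$. After $r=\lceil196\ln n\rceil$ rounds, $2^{12r}\ep^{\otimes n}$ is represented in $E_n(195)$. Also $2^{98}E_n(195)\subseteq\mathcal O[\G_n]$, because $\sqrt2\ep_i=1+Q_i$. Thus $2^a\theta_\emptyset$ is represented in $\mathcal O[\G_n]$.

The representation has rational matrices, so we may discard the $\sqrt2$ part of every coefficient. Clearing denominators represents $2^aM\theta_\emptyset$ in $\mathbb Z[\G_n]$ for some odd $M$. Since $2^n\theta_\emptyset\in\mathbb Z[\G_n]$, and $2^a$ is an integer combination of $2^aM$ and $2^n$, the lemma follows.
\end{proof}

To average over the permutations, we use the following form of Schur--Weyl duality. It combines \cite[Theorems 4.1 and 4.2]{dp} with \cite[Theorem 1]{rss}.

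\begin{lem}\cite{dp,rss}\label{sw}
Let $F$ be an infinite field. The kernel of the action of $F[S_n]$ on $(F^2)^{\otimes n}$ is the ideal generated by $\alpha_3$, or zero if $n\le2$. The permutations with no decreasing subsequence of length $3$ map to a basis of the image.
\end{lem}

\begin{thm}\label{main}
The odd part of $c_n$ equals the odd part of $L_n$, and the exponent $a_n$ of $2$ in $c_n$ satisfies
\[
\lfloor n/2\rfloor\le a_n\le n/2+O(\log n).
\]
In particular $c_n=(e\sqrt2)^{n+o(n)}$.
\end{thm}

\begin{proof}
By Lemma \ref{sw}, the matrices on $(\mathbb Z^2)^{\otimes n}$ of the permutations named there span the rational image of $\mathbb Q[S_n]$ and are linearly independent modulo every prime. So every integer matrix in that image is an integer combination of them. The nonzero entries of $\frac{L_n}{n!}\sum_\pi\pi$ are the integers $L_n/\binom nk$. Hence some $z\in\mathbb Z[S_n]$ agrees with $\frac{L_n}{n!}\sum_\pi\pi$ on $W_+^{\otimes n}$, that is, $z\theta_\emptyset\equiv L_n\gamma_n$.

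Take $x\in\mathbb Z[\G_n]$ with $x\equiv2^a\theta_\emptyset$ from Lemma \ref{signs}. Then $zx\equiv2^aL_n\gamma_n$, so the coefficients of $zx$ form a minor-orthogonal function with total $2^aL_n$. Thus $c_n$ divides $2^aL_n$, while $L_n$ and $2^{\lfloor n/2\rfloor}$ divide $c_n$ by Lemma \ref{div}.

Finally, $L_n=\lcm(1,\dots,n+1)/(n+1)$ by \cite{farhi}. So the largest power of $2$ dividing $L_n$ is at most $n+1$, and $L_n=e^{n+o(n)}$ by the prime number theorem.
\end{proof}

\section{Sums over small sets of matrices}\label{sets}

Since $e\sqrt2<4$, Lemma \ref{rank} shows that a total of $c_n$ requires negative weights when $n$ is large. To obtain sets, we use Theorem 2.4 of \cite{klp}.

\begin{thm}\cite{klp}\label{klp}
There is a constant $C$ with the following property. Let $B$ be a finite set, and let $\mathcal V\subseteq\mathbb Q^B$ be a subspace that contains the constants and is preserved by a transitive group of permutations of $B$. Suppose that $\mathcal V$ is spanned by integer vectors of $\ell_\infty$ norm at most $b$, and that $\mathcal V^\perp$ is spanned by integer vectors of $\ell_1$ norm at most $b'$, where $b$ and $b'$ are positive integers. Let $c$ be the least positive integer for which some $w\in\mathbb Z^B$ satisfies $\sum_gw(g)f(g)=\frac c{|B|}\sum_gf(g)$ for all $f\in\mathcal V$. If $c$ divides $N$ and
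\[
\min(N,|B|-N)\ge Cb\,b'^2(\dim\mathcal V)^6\bigl(\log(2b'\dim\mathcal V)\bigr)^6,
\]
then $B$ has a subset of size $N$ on which every $f\in\mathcal V$ has the same average as on $B$.
\end{thm}

\begin{thm}\label{size}
Let $n$ be sufficiently large and let $2^{27n}\le N\le2^nn!-2^{27n}$. Then $\G_n$ has a minor-orthogonal subset of size $N$ if and only if $c_n$ divides $N$.
\end{thm}

\begin{proof}
Necessity holds by the definition of $c_n$. For sufficiency, let $B=\G_n$ and let $\mathcal V$ be spanned by the functions $[g]_{S,T}[g^{-1}]_{U,V}$. This space contains the constants, is preserved by left translations, and has dimension at most $16^n$. We have $c=c_n$, and we can take $b=1$.

By Lemma \ref{model}, $\mathcal V^\perp$ is the ideal of all $x\in\mathbb Q[\G_n]$ with $x\equiv0$. It is spanned by its elements of the form $\theta_Yx\theta_Z$. A nonzero one can be written as $\sigma z\theta_Z$, where $\sigma Z=Y$ and $z\in\mathbb Q[S_Z\times S_{\overline Z}]$ annihilates the tensors of type $Z$. On these tensors $S_Z\times S_{\overline Z}$ acts as the outer tensor product of $\sgn\otimes W_-^{\otimes Z}$ and $W_+^{\otimes\overline Z}$, where the factors are permuted with no further signs. By Lemma \ref{sw}, $z$ lies in the ideal generated by the symmetrizers of three points of $Z$ and the antisymmetrizers of three points of $\overline Z$.

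So $\mathcal V^\perp$ is spanned by elements $2^n\sigma h\tau\theta_Z$, where $\sigma,\tau\in S_n$ and $h$ is a signed sum of six permutations. These are integer vectors of $\ell_1$ norm $6\cdot2^n$. With $b'=6\cdot2^n$, the threshold in Theorem \ref{klp} is $O(n^62^{26n})$, which is below $2^{27n}$ for large $n$.
\end{proof}

\begin{cor}
For large $n$, the least size of a nonempty minor-orthogonal subset of $\G_n$ lies between $\binom{2n}n$ and $2^{27n}+4^n$. Moreover, the optimal total $c_n$ is attained by a function with values in $\{-1,0,1\}$ that is nonzero on $2^{O(n)}$ matrices.
\end{cor}

\begin{proof}
The lower bound is Lemma \ref{rank}. By Theorem \ref{main}, $c_n\le4^n$ for large $n$. Let $N$ be the least multiple of $c_n$ that is at least $2^{27n}$. Theorem \ref{size} gives minor-orthogonal sets of sizes $N$ and $N+c_n$, and the difference of their indicator functions has total $c_n$.
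\end{proof}

These sets are not explicit, and we have not optimized the exponent $27$ or the large constant in Lemma \ref{signs}. The corollary fixes the order of the logarithm of the number of terms, but it leaves the following open.

\begin{que}
Does $\G_n$ have nonempty minor-orthogonal subsets of size $4^{n+o(n)}$?
\end{que}

Such sets cannot be closed under multiplication by sign matrices. The permutations underlying a minor-orthogonal set with that closure property would map each $k$-set uniformly to the $k$-sets, so the set would have at least $2^nL_n=(2e)^{n+o(n)}$ elements.

\end{document}
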